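\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\GNC}{\mathcal{GNC}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Generalized Neural Collapse from Projections and Midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized neural collapse describes the last layer of a classifier whose classes may far outnumber its feature dimensions. For unit-norm features and weights at vanishing temperature, Jiang et al.\ proved that an optimal classifier is a Softmax Code and that the features of each non-rattler class collapse to a point. They also proved that, in the absence of rattlers, features equal weights if and only if Softmax Codes coincide with solutions of the Tammes problem. This paper derives all three results from two elementary inequalities. The main step replaces each weight by the normalized midpoint of that weight and its best feature, which turns any Softmax Code into a solution of the Tammes problem. The shorter proof also gives a stronger theorem: the two statements previously shown to be equivalent are both true whenever the Tammes problem has no rattler.
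\end{abstract}

\section{Introduction}

Deep classifiers trained past zero error tend to develop a rigid geometry in their last layer. In this phenomenon, named \emph{neural collapse} by \citet{papyan}, the features of each class merge, the class means form a regular simplex, and the classifier lines up with them. A regular simplex on $K$ vertices fits in $\mathbb R^d$ only when $K\le d+1$, a condition that typically fails in face recognition, retrieval and language modeling. To cover every $K$, \citet{jiang} introduced \emph{Generalized Neural Collapse} ($\GNC$), which has three parts:
\begin{itemize}
\item \textbf{\emph{Variability Collapse} ($\GNC_1$):} Samples with the same label have the same feature.
\item \textbf{\emph{Softmax Code} ($\GNC_2$):} The smallest distance from one weight vector to the convex hull of the remaining ones is as large as possible.
\item \textbf{\emph{Self-Duality} ($\GNC_3$):} Each feature equals the weight vector of its class.
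\end{itemize}
Their main result (Theorems 3.2, 3.5 and 3.7 of that paper) concerns the unconstrained features model \citep{mixon,fang} on the sphere at vanishing temperature. It establishes $\GNC_2$ in general, and $\GNC_1$ for every class that is not a \emph{rattler}, that is, a class with room to spare. When there are no rattlers, it shows that $\GNC_3$ is equivalent to the conjecture that Softmax Codes are exactly the solutions of the Tammes problem, which asks for $K$ points on the sphere with the largest minimum distance.

\paragraph{Contributions.} We give a self-contained proof of this result, at full strength, in about one page (Appendices~\ref{app:lemmas}--\ref{app:gnc3}).
\begin{itemize}
\item \textbf{Projections: $\GNC_1$ and $\GNC_2$.} The original proof relaxes the sphere to the ball by a separating hyperplane, computes a Lagrange dual, invokes Slater's condition, and treats repeated weights separately. We use only the Cauchy--Schwarz inequality and the nearest point of a convex hull.
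\item \textbf{Midpoints: $\GNC_3$.} The original proof establishes two implications, one through four set inclusions and the other through two arguments by contradiction. We replace both with one chain of inequalities, \eqref{eq:chain}, which proves the two statements outright. It needs only one of the two no-rattler hypotheses.
\item \textbf{Special Cases as Consequences.} Softmax Codes for $d=2$, for $K\le d+1$ and for $d+2\le K\le 2d$ were previously found by three separate analyses of convex hull distances. They now follow from the classical Tammes solutions.
\end{itemize}

\paragraph{Related work.} The closest work is \citet{jiang}, to which the framework and the statement of Lemma~\ref{lem:proj} are due. So is the idea of turning a failure of self-duality into a Tammes rattler. They exchange a single weight for its feature, which requires knowing beforehand that the weights solve the Tammes problem. Moving all weights halfway at once removes that requirement. \citet{alcala} use Radon's theorem to prove the conjecture for $d+2\le K\le 2d$, and then obtain self-duality in that range by quoting the theorem of Jiang et al. Earlier, \citet[Theorem~2.2]{zhou} stated, with no condition on rattlers, that maximizing the sample margin yields a Tammes solution. The two later papers treat this as open, and we have neither verified nor used its proof. \citet{lu} study the cross-entropy loss for $K\le d+1$ and for $K\to\infty$, and \citet{bangachev} relate spherical codes to paired embeddings separated by a common threshold.

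Our proof of Lemma~\ref{lem:proj} is the textbook nearest-point argument, familiar from the geometry of support vector machines \citep{bennett}. Passing to sums and differences in Lemma~\ref{lem:mid} is the device of \citet{minty} for monotone operators. The step we have not seen elsewhere is that the sums can be pushed back to the sphere without any loss.

\section{Generalized Neural Collapse on the Sphere}

Section~\ref{sec:model} recalls the training problem, and Section~\ref{sec:codes} defines the two point configurations to be compared.

\subsection{Basic Concepts}\label{sec:model}

Fix $K\ge2$ classes, $n\ge1$ samples per class and a dimension $d\ge2$.\footnote{Nothing is lost by excluding $d=1$. For $d=1$ and $K=2$, the proofs of all the theorems apply unchanged. For $d=1$ and $K\ge3$, two weights always coincide, so every $W$ is a Softmax Code and $h_{k,i}=w_k$ is optimal. The formula in $\GNC_1$ is then undefined, and the hypothesis of $\GNC_3$ fails because $(1,-1,\dots,-1)$ has a rattler.} The variables are the weights $W=(w_k)_{k\in[K]}$ and the features $H=(h_{k,i})_{k\in[K],\,i\in[n]}$, all of them unit vectors in $\mathbb R^d$. The unconstrained features model minimizes the cross-entropy (CE) loss at temperature $\tau>0$,
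\[
\mathcal L_\tau(W,H)=\frac1{nK}\sum_{k,i}\log\Big(1+\sum_{j\ne k}e^{-\ip{w_k-w_j}{h_{k,i}}/\tau}\Big).
\]
Given $W$, define the margin of a vector $h$ in class $k$, and the overall margin, by
\[
m_k(h)=\min_{j\ne k}\ip{w_k-w_j}{h},\qquad M(W,H)=\min_{k,i}m_k(h_{k,i}).
\]
The \emph{HardMax problem} is to minimize $-M$. We call $(W,H)$ \emph{optimal} if it solves this problem. All extrema in this paper are attained, by continuity and compactness.

\subsection{Softmax Codes and Tammes Codes}\label{sec:codes}

Given $W$, let $p_k$ be the point of $\conv\{w_j:j\ne k\}$ nearest to $w_k$, and put
\[
\rho_k=\|w_k-p_k\|,\qquad u_k=\frac{w_k-p_k}{\rho_k}\ \ (\text{if }\rho_k>0),\qquad
\sigma_k=\min_{j\ne k}\tfrac12\|w_k-w_j\|^2 .
\]
Thus $\rho_k$ is the one-vs-rest distance of class $k$, and $\sigma_k$ is half the square of its one-vs-one distance. Since the weights are unit vectors, $\sigma_k=m_k(w_k)$.

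\begin{definition}[Softmax Code and Tammes code]
A Softmax Code is a maximizer of $\rho(W)=\min_k\rho_k$. A Tammes code is a maximizer of $\sigma(W)=\min_k\sigma_k$. The two maximum values are denoted by $\rho^\star$ and $\sigma^\star$.
\end{definition}

Note that $\sigma^\star>0$, because the sphere contains $K$ distinct points.

\section{Theoretical Analysis}

Section~\ref{sec:prep} passes from the CE loss to the HardMax problem. Section~\ref{sec:main} states the three parts of the main result, and Section~\ref{sec:special} applies them to particular $d$ and $K$. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Preparation: Vanishing Temperature}\label{sec:prep}

The following quantitative form of \citet[Lemma~3.1]{jiang} explains why it suffices to study optimal pairs.

\begin{lemma}[From CE to HardMax]\label{lem:ce}
Every minimizer $(W,H)$ of $\mathcal L_\tau$ satisfies
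\[
M(W,H)\ge\max M-\tau nK\log K .
\]
In particular, every limit point of such minimizers as $\tau\to0$ is optimal.
\end{lemma}

\subsection{Main Result: The Three Parts of $\GNC$}\label{sec:main}

\paragraph{$\GNC_2$ and the classifier.} We begin with the weights \citep[Theorems~3.2 and~C.7]{jiang}.

\begin{theorem}[$\GNC_2$]\label{thm:gnc2}
We have $\max M=\rho^\star$. If $(W,H)$ is optimal, then $W$ is a Softmax Code. Conversely, every Softmax Code belongs to an optimal pair.
\end{theorem}

\paragraph{$\GNC_1$ and the features.} The objective sees only the worst classes, so a class with slack need not collapse.

\begin{definition}[Rattlers]
An index $k$ is a softmax rattler of $W$ if $\rho_k>\rho(W)$, and a Tammes rattler of $W$ if $\sigma_k>\sigma(W)$.
\end{definition}

All other classes collapse to an explicit point \citep[Theorem~3.5]{jiang}.

\begin{theorem}[$\GNC_1$]\label{thm:gnc1}
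If $(W,H)$ is optimal and $k$ is not a softmax rattler of $W$, then $h_{k,1}=\dots=h_{k,n}=u_k$.
\end{theorem}

\paragraph{$\GNC_3$ and the Tammes problem.} It remains to compare $u_k$ with $w_k$. We will show that, for any Softmax Code, the normalized midpoints of the pairs $(w_k,u_k)$ form a Tammes code, in which every $k$ with $u_k\ne w_k$ is a rattler. This yields the following.

\begin{theorem}[$\GNC_3$]\label{thm:gnc3}
We have $\rho^\star=\sigma^\star$, and every Tammes code is a Softmax Code. If no Tammes code has a Tammes rattler, then all of the following hold:
\begin{enumerate}
\item[(i)] every optimal pair satisfies $h_{k,i}=w_k$ for all $k$ and $i$;
\item[(ii)] the Softmax Codes are exactly the Tammes codes;
\item[(iii)] no Softmax Code has a softmax rattler.
\end{enumerate}
\end{theorem}

\citet[Theorem~3.7]{jiang} assume the same hypothesis together with (iii), and conclude that (i) and (ii) are equivalent. Their theorem is therefore contained in Theorem~\ref{thm:gnc3}.

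The remaining hypothesis is necessary for (i). Indeed, for any Tammes code the choice $h_{k,i}=w_k$ has margin $\sigma^\star=\rho^\star$, so it is optimal. If $k$ is a Tammes rattler, then $m_k(w_k)>\rho^\star$, and the pair stays optimal when $h_{k,1}$ is moved slightly.

\subsection{Consequences for Particular Choices of $d$ and $K$}\label{sec:special}

Theorem~\ref{thm:gnc3} determines the optimal pairs whenever the Tammes codes are known and free of rattlers. This recovers \citet[Theorems~3.3, 3.6 and~3.8]{jiang}, as well as the characterization of Softmax Codes and the self-duality theorem of \citet{alcala} for $d+2\le K\le2d$.

\begin{theorem}\label{thm:special}
Statements (i)--(iii) hold in each of the following cases, and the Softmax Codes are as described.
\begin{itemize}
\item $d=2$: they are the regular $K$-gons.
\item $K\le d+1$: they are the simplex equiangular tight frames, meaning that $\ip{w_j}{w_k}=-1/(K-1)$ for all $j\ne k$.
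\item $d+2\le K\le2d$: they are the configurations with $\ip{w_j}{w_k}\le0$ for all $j\ne k$, such as any $K$ vertices of a cross-polytope, and $\rho^\star=1$.
\end{itemize}
\end{theorem}

\section{Conclusion}

Generalized neural collapse in the spherical unconstrained features model follows from two geometric operations. Projecting a weight onto the convex hull of the others identifies its best feature, and averaging the weight with that feature produces an optimal packing. As a result, the optimal one-vs-rest distance is exactly half the square of the Tammes distance, and every optimal pair is self-dual precisely when the Tammes problem has no rattler. We have not settled whether every Softmax Code is a Tammes code when rattlers are present. That case of the conjecture of \citet{jiang} lies outside the hypotheses of their theorem.

\begin{thebibliography}{99}

\bibitem[Alcala et~al.(2026)]{alcala}
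J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule, and Y.~Xie.
Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

\bibitem[Bangachev et~al.(2025)]{bangachev}
K.~Bangachev, G.~Bresler, I.~Noman, and Y.~Polyanskiy.
Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.

\bibitem[Bennett and Bredensteiner(2000)]{bennett}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers. In \emph{ICML}, 2000.

\bibitem[Fang et~al.(2021)]{fang}
C.~Fang, H.~He, Q.~Long, and W.~J. Su.
Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.

\bibitem[Jiang et~al.(2023)]{jiang}
J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~G. Mixon, C.~You, and Z.~Zhu.
Generalized neural collapse for a large number of classes. arXiv:2310.05351, 2023. Also in \emph{ICML}, PMLR 235:22010--22041, 2024. Theorem numbers refer to the arXiv version.

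\bibitem[Lu and Steinerberger(2020)]{lu}
J.~Lu and S.~Steinerberger.
Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.

\bibitem[Minty(1962)]{minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Mixon et~al.(2020)]{mixon}
D.~G. Mixon, H.~Parshall, and J.~Pi.
Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

\bibitem[Papyan et~al.(2020)]{papyan}
V.~Papyan, X.~Y. Han, and D.~L. Donoho.
Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40):24652--24663, 2020.

\bibitem[Rankin(1955)]{rankin}
R.~A. Rankin.
The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.}, 2:139--144, 1955.

\bibitem[Zhou et~al.(2022)]{zhou}
X.~Zhou, X.~Liu, D.~Zhai, J.~Jiang, X.~Gao, and X.~Ji.
Learning towards the largest margins. In \emph{ICLR}, 2022. arXiv:2206.11589.

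\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Appendices~\ref{app:lemmas}--\ref{app:gnc3} contain the whole proof of the main result and can be read on their own. Appendix~\ref{app:ce} treats the temperature limit, and Appendix~\ref{app:special} the special cases.

\subsection{Proof of Lemma~\ref{lem:ce}}\label{app:ce}

The choice $h_{k,i}=w_k$ shows that $\max M\ge0$, so $q=e^{-(\max M)/\tau}\le1$. If $(W,H)$ minimizes $\mathcal L_\tau$, then
\[
1+e^{-M(W,H)/\tau}\ \le\ e^{nK\mathcal L_\tau(W,H)}\ \le\ \big(1+(K-1)q\big)^{nK}\ \le\ 1+K^{nK}q .
\]
The first step keeps only the largest exponential in the loss. The second compares $(W,H)$ with a maximizer of $M$. The third expands the power and uses $q^\ell\le q$ for $\ell\ge1$. Subtracting $1$ and taking logarithms gives the bound. The claim about limit points follows because $M$ is continuous. \qed

\subsection{Two Inequalities}\label{app:lemmas}

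\begin{lemma}[Projection]\label{lem:proj}
Every unit vector $h$ satisfies $m_k(h)\le\rho_k$. If $\rho_k>0$, then equality holds exactly when $h=u_k$.
\end{lemma}

\begin{proof}
Since $p_k$ is a convex combination of the $w_j$ with $j\ne k$,
\[
m_k(h)\le\ip{w_k-p_k}{h}\le\rho_k .
\]
Let $\rho_k>0$. Equality in the second step forces $h=u_k$. Conversely, $\ip{w_j-p_k}{u_k}\le0$ for each $j\ne k$, since otherwise a small step from $p_k$ toward $w_j$ would come closer to $w_k$. Hence $\ip{w_k-w_j}{u_k}\ge\ip{w_k-p_k}{u_k}=\rho_k$.
\end{proof}

Taking $h=w_k$ gives $\sigma_k\le\rho_k$, and so
\begin{equation}\label{eq:easy}
\sigma(W)\le\rho(W)\ \text{ for all }W,\qquad 0<\sigma^\star\le\rho^\star .
\end{equation}
In particular, all the $u_k$ are defined when $W$ is a Softmax Code.

\begin{lemma}[Midpoint]\label{lem:mid}
Let $w,u,w',u'$ be unit vectors with $\ip{w}{u}\ge0$ and $\ip{w'}{u'}\ge0$. Write $\frac12(w+u)=ax$ and $\frac12(w'+u')=a'x'$, where $a,a'>0$ and $x,x'$ are unit vectors. Then
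\[
\ip{w-w'}{u-u'}\le aa'\,\|x-x'\|^2 .
\]
\end{lemma}

\begin{proof}
Put $y=\frac12(w-u)$ and $b=\|y\|$, and define $y'$ and $b'$ likewise. Since $w=ax+y$ and $u=ax-y$,
\begin{align*}
\ip{w-w'}{u-u'}&=\|ax-a'x'\|^2-\|y-y'\|^2\\
&=aa'\,\|x-x'\|^2+(a-a')^2-\|y-y'\|^2 .
\end{align*}
From $a^2+b^2=1=a'^2+b'^2$ we get $|a-a'|\,(a+a')=|b-b'|\,(b+b')$. Moreover $b\le a$, because $a^2-b^2=\ip{w}{u}\ge0$, and likewise $b'\le a'$. Therefore $|a-a'|\le|b-b'|\le\|y-y'\|$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gnc2} and~\ref{thm:gnc1}}

By Lemma~\ref{lem:proj}, every pair satisfies
\[
M(W,H)\le\rho(W)\le\rho^\star,
\]
with equality throughout when $W$ is a Softmax Code and $h_{k,i}=u_k$ for all $k,i$. These pairs are therefore optimal, and every optimal pair has $M(W,H)=\rho(W)=\rho^\star$. This is Theorem~\ref{thm:gnc2}.

If $(W,H)$ is optimal and $k$ is not a softmax rattler, then $m_k(h_{k,i})\ge\rho^\star=\rho_k$ for every $i$. The equality case of Lemma~\ref{lem:proj} gives $h_{k,i}=u_k$, which is Theorem~\ref{thm:gnc1}. \qed

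\subsection{Proof of Theorem~\ref{thm:gnc3}}\label{app:gnc3}

Let $W$ be any Softmax Code. Since $\|p_k\|\le1$, we have $\ip{w_k}{u_k}=(1-\ip{w_k}{p_k})/\rho_k\ge0$. Write
\[
\tfrac12(w_k+u_k)=a_kx_k,\qquad \|x_k\|=1,\qquad 0<a_k\le1,
\]
and note that $a_k=1$ only if $w_k=u_k=x_k$. Lemma~\ref{lem:proj} gives $m_k(u_k)=\rho_k\ge\rho^\star$ for every $k$. By the definition of the margins and Lemma~\ref{lem:mid}, all $j\ne k$ therefore satisfy
\begin{equation}\label{eq:chain}
2\sigma^\star\ \le\ 2\rho^\star\ \le\ m_k(u_k)+m_j(u_j)\ \le\ \ip{w_k-w_j}{u_k-u_j}\ \le\ a_ka_j\|x_k-x_j\|^2 .
\end{equation}
Thus $X=(x_k)_{k\in[K]}$ satisfies $\sigma^\star\le\rho^\star\le\sigma(X)\le\sigma^\star$. It follows that $\rho^\star=\sigma^\star$ and that $X$ is a Tammes code. By \eqref{eq:easy}, every Tammes code is then a Softmax Code.

Now assume that no Tammes code has a Tammes rattler. Then for each $k$ there is a $j\ne k$ with $\|x_k-x_j\|^2=2\sigma^\star$, and \eqref{eq:chain} forces $a_k=1$. Hence $w_k=u_k=x_k$ for all $k$. So $W=X$ is a Tammes code, which proves (ii). Next,
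\[
\rho_k=m_k(u_k)=m_k(w_k)=\sigma_k=\sigma^\star\qquad\text{for all }k,
\]
which proves (iii). Finally, the classifier of any optimal pair is a Softmax Code by Theorem~\ref{thm:gnc2}, so Theorem~\ref{thm:gnc1} gives $h_{k,i}=u_k=w_k$ for all $k$ and $i$. This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:special}}\label{app:special}

By Theorem~\ref{thm:gnc3}, it suffices to show that the Tammes codes are the listed configurations, that they have no Tammes rattler, and that $\sigma^\star=1$ in the last case. These facts are classical (see \citealp{rankin}, for the last two bounds), and we include the standard arguments.

\begin{itemize}
\item \textbf{$d=2$.} The $K$ arcs between consecutive points add up to $2\pi$. The shortest is therefore at most $2\pi/K$, with equality exactly for a regular $K$-gon. There all $\sigma_k$ are equal.

\item \textbf{$K\le d+1$.} We have $0\le\|\sum_kw_k\|^2\le K+K(K-1)(1-\sigma(W))$. Hence $\sigma(W)\le K/(K-1)$, with equality exactly when $\ip{w_j}{w_k}=-1/(K-1)$ for all $j\ne k$. A centered regular simplex in $\mathbb R^{K-1}\subseteq\mathbb R^d$ attains this, and again all $\sigma_k$ are equal.

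\item \textbf{$d+2\le K\le2d$.} Any $K$ vertices of a cross-polytope show that $\sigma^\star\ge1$, so the pairwise inner products in a Tammes code $W$ are nonpositive. Suppose that $\sigma_k>1$ for some $k$, that is, $\ip{w_j}{w_k}<0$ for all $j\ne k$. These $K-1>d$ vectors $w_j$ are linearly dependent. Splitting a dependence by sign gives
\[
z=\sum_{j\in A}\lambda_jw_j=\sum_{j\in B}\lambda_jw_j,
\]
where $A,B\subseteq[K]\setminus\{k\}$ are disjoint, $A$ is nonempty and all $\lambda_j>0$. The inner product of the two sums shows that $\|z\|^2\le0$, while the first sum shows that $\ip{z}{w_k}<0$, a contradiction. So every $\sigma_k$ equals $1$. Thus there is no rattler, $\sigma^\star=1$, and the Tammes codes are exactly the configurations with nonpositive pairwise inner products. \qed
\end{itemize}

\end{document}
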